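\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}

\title{Mean-field and kinetic limit of affine control systems:\\ one Picard iteration and one first-order identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of Zoppello's two limit theorems for multi-agent systems controlled through the velocities of leaders. For locally Lipschitz kernels of linear growth, bounded controls and initial data in a fixed ball, the mean-field limit comes from a single Picard iteration, in which the initial measure and the control are variables of the unknown function. No stability estimate, coupling or extraction of subsequences is needed, and the controls need only converge weakly$^*$. Uniform convergence and $\Gamma$-convergence of the costs follow. For bounded continuous kernels, bounded convergent controls and data with finite first moment, we obtain the kinetic limit, narrowly at each time along a subsequence, by a streamlined form of the classical compactness argument.
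\end{abstract}

\section{Introduction}

A large group of agents can be steered by prescribing the velocities of a few leaders. When the followers react linearly to these velocities, the dynamics is affine in the controls. Zoppello \cite{Z} proves two limit theorems for such systems. In the mean-field limit \cite[Theorem 3.3]{Z} the number of leaders is fixed and the number of followers diverges; the optimal control results \cite[Theorem 3.6 and Corollary 1]{Z} rest on it. In the kinetic limit \cite[Theorem 4.2]{Z} a fixed fraction of the population is controlled.

Mean-field limits of this type are usually proved in one of two ways. The first extracts a convergent subsequence of empirical measures, passes to the limit in the weak formulation, and recovers the whole sequence from a separate stability theorem. This is the scheme of \cite{FPR,Z}, and it is still the one used in \cite[Theorem 2.4]{SDL}. The second, due to Dobrushin \cite{D}, is shorter. As presented in \cite[Sections 1.3--1.4]{G}, it constructs the characteristic flow of each initial measure by Picard iteration, and then compares two flows by a coupling and Gronwall's lemma.

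Here we keep only the Picard iteration. We run it once, on continuous functions of time, initial point, initial measure and control. The last two variables range over sets that are compact for weak convergence. The Picard map preserves continuity because the measure and the control enter it as integrators, and this is where the affine structure is used. The fixed point is therefore continuous, and \emph{its continuity is the mean-field limit}. The convergence of the optimal control problems is then read off from a continuous function on a compact space.

The closest earlier work is that of Braun and Hepp \cite{BH}, on uncontrolled Newtonian particles. We owe to them the single flow equation containing both the particle system and its limit, and the view of the limit as weak continuity in the initial measure. A related idea of Tanaka \cite{Ta} is developed in \cite{CDFM}, through Wasserstein estimates and a contraction principle with parameters. Proving continuous dependence by including a parameter among the variables is a textbook device, and the weighted norm below is Bielecki's \cite{B}. Our contribution is to apply this device to the measure and the weakly topologized control together, so that the existence proof is the entire proof.

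The kinetic limit needs another argument, because under its hypotheses the limit equation can have several solutions (Section \ref{sec:comp}). For it we claim no new method. We use the compactness argument known from opinion dynamics \cite{To,PPSS}; see \cite{ACFK} for controlled models. We replace the usual second-order Taylor expansion by one first-order identity, which gives both compactness and the limit equation.

\section{The finite dimensional system and preliminaries}

Fix $T>0$ and initial positions $Y^0\in\R^{md}$ of $m$ leaders. The leaders $Y_k$ and the followers $X_i$ move in $\R^d$ according to
\begin{equation}\label{ode}
\begin{cases}
\dot Y_k=u_k, & k=1,\dots,m,\\[2pt]
\dot X_i=\displaystyle\frac1N\sum_{j=1}^N H(X_i-X_j)+\frac1m\sum_{k=1}^m G(X_i-Y_k)u_k, & i=1,\dots,N.
\end{cases}
\end{equation}
The columns of the matrix $G$ are the fields $G^1,\dots,G^d$ of \cite{Z}, and $|G|$ denotes the operator norm. In Section \ref{sec:mf} we assume only:
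\begin{itemize}
\item[(H)] $H:\R^d\to\R^d$ and $G:\R^d\to\R^{d\times d}$ are locally Lipschitz, and $|H(\xi)|,|G(\xi)|\le C(1+|\xi|)$.
\end{itemize}
Boundedness of the kernels and Hypothesis (A) of \cite{Z} are not required there.

\subsection{Mathematical preliminaries}

Let $\Pc_1(\R^d)$ be the set of probability measures with finite first moment, with the Wasserstein distance $\Wc_1$. Narrow convergence means convergence against bounded continuous functions. We give $\chi=\R^{md}\times\Pc_1(\R^d)$ the distance $\frac1m\sum_k|Y_k-Y_k'|+\Wc_1(\mu,\mu')$.

Fix $R,M>0$ and let $B$ be the closed ball of radius $R$ centred at the origin. We use two standard compact metrizable spaces:
\begin{itemize}
\item the set $\Pc(B)$ of probability measures on $B$, with narrow convergence, which on any closed ball is equivalent to $\Wc_1$ convergence;
\item the set $\Vc=\{u\in L^\infty([0,T],\R^{md}):|u_k(t)|\le M\text{ for all $k$ and a.e. }t\}$, with weak$^*$ convergence.
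\end{itemize}
For $M$ large, $\Vc$ contains all controls with values in a given compact set $\Uc\subset\R^{md}$.

\begin{lemma}\label{lem}
Let $\Sigma$ be a compact metric space, and let $f:\Sigma\times B\to\R^n$ and $g:\Sigma\times[0,T]\to\R^{d\times d}$ be continuous. Then
\[
(\sigma,\nu)\mapsto\int_B f(\sigma,b)\,d\nu(b),\qquad
(\sigma,t,u)\mapsto\int_0^t g(\sigma,s)u_k(s)\,ds
\]
are continuous on $\Sigma\times\Pc(B)$ and $\Sigma\times[0,T]\times\Vc$ respectively.
\end{lemma}

\begin{proof}
Let $(\sigma_j,t_j,\nu_j,u^j)\to(\sigma,t,\nu,u)$. Since $f$ and $g$ are uniformly continuous and $|u^j_k|\le M$, replacing $(\sigma_j,t_j)$ by $(\sigma,t)$ changes the integrals by $o(1)$. What remains is the definition of $\nu_j\to\nu$ and $u^j\to u$.
\end{proof}

In particular, $Y^u(t):=Y^0+\int_0^tu(s)\,ds$ is continuous in $(t,u)$. Moreover $|Y^u_k(t)|\le A:=\max_l|Y^0_l|+MT$.

\section{Mean-field limit}\label{sec:mf}

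The limit system is
\begin{equation}\label{pde}
\dot Y=u,\qquad \partial_t\mu+\nabla\cdot(w\mu)=0,
\end{equation}
where
\[
w(t,x)=(H*\mu(t))(x)+\frac1m\sum_{k=1}^mG(x-Y_k(t))u_k(t).
\]

\begin{definition}\label{def}
A solution of \eqref{pde} with datum $(Y^0,\nu)$ and control $u$ is a curve $(Y,\mu)\in C^0([0,T],\chi)$ such that $Y=Y^u$, the supports of the $\mu(t)$ lie in one ball, and
\begin{equation}\label{weak}
\int\varphi\,d\mu(t)-\int\varphi\,d\nu=\int_0^t\!\!\int\nabla\varphi\cdot w(s,\cdot)\,d\mu(s)\,ds
\end{equation}
for all $t\in[0,T]$ and $\varphi\in C_c^\infty(\R^d)$.
\end{definition}

\begin{theorem}\label{main}
Assume {\rm(H)}. There is a continuous map
\[
\Pc(B)\times\Vc\to C^0([0,T],\chi),\qquad(\nu,u)\mapsto(Y^u,\mu^{\nu,u}),
\]
with the following properties.
\begin{itemize}
\item[(i)] $(Y^u,\mu^{\nu,u})$ solves \eqref{pde} with datum $(Y^0,\nu)$ and control $u$.
\item[(ii)] If $\nu=\frac1N\sum_i\delta_{X_i^0}$, then $\mu^{\nu,u}(t)=\frac1N\sum_i\delta_{X_i(t)}$, where $(Y^u,X)$ is the unique solution of \eqref{ode} starting from $(Y^0,X^0)$.
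\end{itemize}
Consequently, let the initial empirical measures $\mu_N^0\in\Pc(B)$ satisfy $\Wc_1(\mu^0_N,\mu^0)\to0$, and let $u^N\to u$ in $\Vc$, as is the case if $u^N\in\Vc$ converges in the $L^\infty$ norm. Then the whole sequence of leader positions and empirical measures of \eqref{ode} converges in $C^0([0,T],\chi)$ to a solution of \eqref{pde} with datum $(Y^0,\mu^0)$ and control $u$.
\end{theorem}

\begin{proof}
\emph{The fixed point.} Let $Z=B\times\Pc(B)\times\Vc$, with points $z=(a,\nu,u)$. Put $c=C(2+M+MA)$ and $r(t)=(1+R)e^{ct}-1$, and consider the closed set
\[
S=\{X\in C^0([0,T]\times Z,\R^d):\ |X(t,z)|\le r(t)\text{ for all }t,z\}.
\]
For $X\in S$ define
\begin{equation}\label{Phi}
\begin{aligned}
\Phi X(t,a,\nu,u)=a&+\int_0^t\!\!\int_B H\bigl(X(s,a,\nu,u)-X(s,b,\nu,u)\bigr)\,d\nu(b)\,ds\\
&+\frac1m\sum_{k=1}^m\int_0^t G\bigl(X(s,a,\nu,u)-Y^u_k(s)\bigr)u_k(s)\,ds .
\end{aligned}
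\end{equation}
This function is continuous by Lemma \ref{lem}, applied with $\sigma=(s,z)$ to the integral in $b$ and with $\sigma=z$ to the last integrals. By (H),
\[
|\Phi X(t,z)|\le R+\int_0^tc\,(1+r(s))\,ds=r(t),
\]
so $\Phi$ maps $S$ into itself. Let $L>0$ be a Lipschitz constant of $H$ and $G$ on the ball of radius $2r(T)+A$, and put $\Lambda=(2+M)L$. For $X,\tilde X\in S$,
\begin{equation}\label{contr}
|\Phi X(t,z)-\Phi\tilde X(t,z)|\le\Lambda\int_0^t\sup_{Z}|X(s,\cdot)-\tilde X(s,\cdot)|\,ds .
\end{equation}
Hence $\Phi$ is a $\frac12$-contraction for the complete norm $\sup_{t,z}e^{-2\Lambda t}|X(t,z)|$, and it has a fixed point $X\in S$.

\emph{The map.} Let $\mu^{\nu,u}(t)$ be the image of $\nu$ under $a\mapsto X(t,a,\nu,u)$. It is supported in the closed ball of radius $r(T)$. For continuous $f$, Lemma \ref{lem} shows that
\[
\int f\,d\mu^{\nu,u}(t)=\int_Bf(X(t,a,\nu,u))\,d\nu(a)
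\]
is continuous in $(t,\nu,u)$. Thus $(t,\nu,u)\mapsto(Y^u(t),\mu^{\nu,u}(t))\in\chi$ is continuous on a compact space, hence uniformly continuous. This gives continuity with values in $C^0([0,T],\chi)$.

\emph{Properties (i) and (ii).} The equation $X=\Phi X$ says that $x(t)=X(t,a,\nu,u)$ solves $\dot x=w(t,x)$, $x(0)=a$, where $w$ is built from $(Y^u,\mu^{\nu,u})$. Apply the chain rule to $\varphi(x(t))$ and integrate in $t$ and $d\nu(a)$; this is \eqref{weak}. If $\nu=\frac1N\sum_i\delta_{X_i^0}$, the same equation at $a=X_1^0,\dots,X_N^0$ is the system \eqref{ode}. Its solution is unique because its right-hand side is locally Lipschitz in the state, uniformly in time.
\end{proof}

Theorem \ref{main} contains \cite[Theorem 3.3]{Z}. Its proof did not use uniqueness for \eqref{pde}. We record uniqueness only to show that the cost $J$ below is the one considered in \cite{Z}.

\begin{remark}
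We use the following linear result \cite[Proposition 8.1.8]{AGS}. Let a narrowly continuous curve of probability measures solve $\partial_t\mu+\nabla\cdot(w\mu)=0$. Suppose that $\int_0^T\!\int|w|\,d\mu\,dt<\infty$, and that $\sup_K|w(t,\cdot)|+\mathrm{Lip}(w(t,\cdot),K)$ is integrable in $t$ for every compact $K$. Then $\mu(t)$ is the image of $\mu(0)$ under the flow of $w$.

This applies to any solution in the sense of Definition \ref{def} with $\nu\in\Pc(B)$. Its field $w$ has linear growth, so its flow is bounded on $[0,T]\times B$. This flow satisfies the fixed point equation for \eqref{Phi} at the given $(\nu,u)$. The estimate \eqref{contr}, with the supremum over $a$ only and a larger $\Lambda$, shows that it equals $X(\cdot,\cdot,\nu,u)$. Hence $\mu=\mu^{\nu,u}$.
\end{remark}

\subsection{Mean-field optimal control}

Let $\Uc\subset\R^{md}$ be nonempty and compact, and choose $M$ so that $L^\infty([0,T],\Uc)\subset\Vc$. Let $\Lc:\chi\to\R$ be continuous on $\R^{md}\times\Pc(B')$ for every closed ball $B'$; this follows from assumption (L) of \cite{Z}. For $\mu^0_N\to\mu^0$ as in Theorem \ref{main}, put
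\[
I(\nu,u)=\int_0^T\Lc(Y^u(t),\mu^{\nu,u}(t))\,dt .
\]
The cost of \eqref{ode} and the cost of \eqref{pde} are, respectively,
\[
J_N(u)=I(\mu_N^0,u)+\|u\|_{L^2}^2,\qquad J(u)=I(\mu^0,u)+\|u\|_{L^2}^2 .
\]

\begin{corollary}\label{cor}
Under these assumptions and {\rm(H)}, $J_N\to J$ uniformly on $L^\infty([0,T],\Uc)$. On this set $J_N$ also $\Gamma$-converges to $J$, for both the weak$^*$ and the norm topology. If $\Uc$ is convex, then $J_N$ and $J$ attain their minima, and every sequence of minimizers $u^N$ of $J_N$ has a subsequence converging in $L^2$ to a minimizer of $J$.
\end{corollary}

\begin{proof}
By Theorem \ref{main}, $I$ is continuous on the compact space $\Pc(B)\times\Vc$, hence uniformly continuous. So $J_N\to J$ uniformly, and $J_N$ and $J$ are weakly$^*$ lower semicontinuous. If $u^N\to u$ in either topology, then $\liminf J_N(u^N)=\liminf J(u^N)\ge J(u)$. Constant sequences are recovery sequences.

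If $\Uc$ is convex, then $L^\infty([0,T],\Uc)$ is weakly$^*$ compact, so the minima are attained. For minimizers $u^N$, uniform convergence gives $J(u^N)\to\min J$. Hence the weak$^*$ limit $u$ of a convergent subsequence minimizes $J$. Along it $I(\mu^0,u^N)\to I(\mu^0,u)$, so $\|u^N\|_{L^2}\to\|u\|_{L^2}$ and the convergence is strong in $L^2$.
\end{proof}

\begin{remark}
Convexity is not assumed in \cite[Corollary 1]{Z}, but without it minimizers need not exist. Take $d=m=1$, $\Uc=\{-1,1\}$, $Y^0=0$ and $\Lc=|Y|^2$. Rapid switching gives $\inf J=T$, while $J(u)=T$ would force $Y^u\equiv0$, which is impossible.
\end{remark}

\section{Kinetic limit}

In this section $H$ and $G$ are bounded and continuous, which is less than \cite{Z} assumes. Let $\Theta,\Theta^*$ be independent Bernoulli variables of parameter $p\in[0,1]$. For $\epsilon\ge0$, let $u_\epsilon,u_\epsilon^*:[0,T]\to\R^d$ be measurable controls with values in a fixed compact set, and put
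\[
K_\epsilon(t,x,y)=(1-\Theta)(1-\Theta^*)H(x-y)+(1-\Theta)\Theta^*G(x-y)u_\epsilon^*(t)+\Theta u_\epsilon(t).
\]
The last term is counted once, as in the limit kernel of \cite{Z}. There is a constant $\kappa$ with $|K_\epsilon|\le\kappa$ for all $\epsilon$.

For $\epsilon>0$, interactions occur at rate $1/\epsilon$, and an agent at $x$ that meets an agent at $y$ moves to $x+\epsilon K_\epsilon(t,x,y)$.

\begin{definition}
A weak solution of the scaled Boltzmann equation with datum $\mu_0\in\Pc_1(\R^d)$ is a measurable curve $\mu^\epsilon:[0,T]\to\Pc_1(\R^d)$ such that, for all $t\in[0,T]$ and $\varphi\in C_c^\infty(\R^d)$,
\begin{equation}\label{boltz}
\int\varphi\,d\mu^\epsilon(t)-\int\varphi\,d\mu_0=\int_0^t\!\!\int F_\epsilon(s,\cdot,\cdot)\,d\bigl(\mu^\epsilon(s)\otimes\mu^\epsilon(s)\bigr)\,ds,
\end{equation}
where $F_\epsilon(s,x,y)=\epsilon^{-1}\,\E\bigl[\varphi(x+\epsilon K_\epsilon(s,x,y))-\varphi(x)\bigr]$.
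\end{definition}

\begin{theorem}\label{kin}
Let $H$ and $G$ be bounded and continuous, and let the controls above satisfy $u_\epsilon(t)\to u_0(t)$ and $u_\epsilon^*(t)\to u_0^*(t)$ for a.e. $t$ as $\epsilon\to0$. Let $\mu^\epsilon$ be weak solutions with datum $\mu_0\in\Pc_1(\R^d)$. Then every sequence $\epsilon\to0$ has a subsequence along which $\mu^\epsilon(t)\to\mu(t)\in\Pc_1(\R^d)$ narrowly for every $t\in[0,T]$. The limit is a weak solution, with datum $\mu_0$, of
\begin{equation}\label{limit}
\partial_t\mu+\nabla\cdot\Bigl[\Bigl((1-p)^2H*\mu+p(1-p)(G*\mu)u_0^*+p\,u_0\Bigr)\mu\Bigr]=0 .
\end{equation}
\end{theorem}

\begin{proof}
The fundamental theorem of calculus gives
\begin{equation}\label{ftc}
F_\epsilon=\E\int_0^1\nabla\varphi(x+\tau\epsilon K_\epsilon)\cdot K_\epsilon\,d\tau .
\end{equation}
This formula also defines $F_0=\nabla\varphi(x)\cdot\E K_0$, and \eqref{boltz} with $\epsilon=0$ is the weak form of \eqref{limit}.

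By \eqref{ftc}, $|F_\epsilon|\le\kappa\,\mathrm{Lip}(\varphi)$, so
\[
\Bigl|\int\varphi\,d\mu^\epsilon(t)-\int\varphi\,d\mu^\epsilon(s)\Bigr|\le\kappa\,\mathrm{Lip}(\varphi)\,|t-s| .
\]
Since the measures have finite first moment, truncation and mollification extend this inequality to every Lipschitz $\varphi$. Thus the curves $\mu^\epsilon$ are $\kappa$-Lipschitz for the bounded Lipschitz distance, which metrizes narrow convergence. Taking $\varphi(x)=|x|$ shows that their values lie in the set of probability measures with first moment at most $\int|x|\,d\mu_0+\kappa T$. This set is narrowly compact by Prokhorov's theorem, so the Ascoli--Arzel\`a theorem provides the subsequence and the curve $\mu$.

Fix a time $s$ at which the controls converge. Since $G$ is bounded, $K_\epsilon\to K_0$ uniformly in $(x,y)$. Since $\nabla\varphi$ is bounded and uniformly continuous, \eqref{ftc} gives $F_\epsilon\to F_0$ uniformly in $(x,y)$. The function $F_0(s,\cdot,\cdot)$ is bounded and continuous, and $\mu^\epsilon(s)\otimes\mu^\epsilon(s)\to\mu(s)\otimes\mu(s)$ narrowly. Hence the inner integral in \eqref{boltz} converges, and dominated convergence in $s$ concludes the proof.
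\end{proof}

\begin{remark}
In \cite[Theorem 4.2]{Z} the convergence is called pointwise. The solutions there are measures and the proof works with test functions, so we read this as narrow convergence at each time. Convergence at each point of space fails for such data. Take $d=1$, $p=1$, $u_\epsilon\equiv1$ and $\mu_0=\delta_0$. Then $\mu^\epsilon(t)$ is the law of $\epsilon$ times a Poisson variable of mean $t/\epsilon$. For $t>0$ we have $\mu^\epsilon(t)(\{t\})\to0$, although $\mu(t)=\delta_t$.
\end{remark}

\section{Comparison between the two approaches}\label{sec:comp}

The proof of Theorem \ref{main} uses the compact support of the data to obtain a Lipschitz constant. The kinetic theorem allows any $\mu_0\in\Pc_1(\R^d)$. In that generality \eqref{limit} can have several solutions, even for the bounded locally Lipschitz kernels of \cite{Z}. So no argument that also yields uniqueness can replace compactness there.

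To see this, take $d=1$ and $p=0$. Put $f(x)=\min\{\sqrt{|x|},\frac17,(1-|x|)_+\}$ and $s_n=\sum_{j\ge n}8^{-j}$, and define
\[
h_n=8^n\bigl(\min\{f,s_n\}-\min\{f,s_{n+1}\}\bigr),\qquad H(\xi)=\sum_{n\ge1}h_n(\xi+4^n).
\]
Each $h_n$ is Lipschitz, takes values in $[0,1]$ and vanishes outside $[-1,1]$. Hence $H$ is bounded and locally Lipschitz. Also $\sum_{n\ge1}8^{-n}h_n=f$. For a curve $x(t)\in[0,1]$ consider
\[
\mu(t)=\tfrac67\,\delta_{x(t)}+\sum_{n\ge1}8^{-n}\delta_{4^n}\in\Pc_1(\R).
\]
The kernel $H$ vanishes on $[0,\infty)$ and at all the points $4^j-4^n$ with $j,n\ge1$. Therefore $H*\mu(t)$ vanishes at every $4^j$ and equals $f(x(t))$ at $x(t)$. So $\mu$ solves \eqref{limit} whenever $\dot x=f(x)$. With $x(0)=0$ this equation has the zero solution, and another solution equal to $t^2/4$ for small $t$.

\section{Conclusions}

For locally Lipschitz kernels of linear growth, bounded controls and data in a fixed ball, the mean-field limit of an affine leader--follower system is the continuity of one fixed point. Existence for the limit equation and the convergence of the costs come with it. Unlike Dobrushin's estimate, the argument as given provides no rate. For bounded continuous kernels, the subsequential kinetic limit follows from the identity \eqref{ftc} and compactness. The optimality conditions and feedback controls also discussed in \cite{Z} are not treated here.

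\begin{thebibliography}{99}
\bibitem{ACFK} G. Albi, Y.-P. Choi, M. Fornasier, D. Kalise, \emph{Mean field control hierarchy}, Appl. Math. Optim. 76 (2017), 93--135.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{B} A. Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl. III 4 (1956), 261--264.
\bibitem{BH} W. Braun, K. Hepp, \emph{The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles}, Comm. Math. Phys. 56 (1977), 101--113.
\bibitem{CDFM} M. Coghi, J.-D. Deuschel, P. K. Friz, M. Maurelli, \emph{Pathwise McKean--Vlasov theory with additive noise}, arXiv:1812.11773.
\bibitem{D} R. L. Dobrushin, \emph{Vlasov equations}, Funct. Anal. Appl. 13 (1979), 115--123.
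\bibitem{FPR} M. Fornasier, B. Piccoli, F. Rossi, \emph{Mean-field sparse optimal control}, Phil. Trans. R. Soc. A 372 (2014), 20130400.
\bibitem{G} F. Golse, \emph{On the dynamics of large particle systems in the mean field limit}, arXiv:1301.5494.
\bibitem{PPSS} M. P\'erez-Llanos, J. P. Pinasco, N. Saintier, A. Silva, \emph{Opinion formation models with heterogeneous persuasion and zealotry}, arXiv:1803.10114.
\bibitem{SDL} E. Sartor, F. D\"orfler, N. Lanzetti, \emph{Sparse optimal control of non-local continuity equations in the Wasserstein space}, arXiv:2603.00373.
\bibitem{Ta} H. Tanaka, \emph{Limit theorems for certain diffusion processes with interaction}, in Stochastic Analysis (Katata/Kyoto, 1982), North-Holland, 1984, 469--488.
\bibitem{To} G. Toscani, \emph{Kinetic models of opinion formation}, Commun. Math. Sci. 4 (2006), 481--496.
\bibitem{Z} M. Zoppello, \emph{Mean-field and kinetic limit of affine control systems: optimal control through leaders}, arXiv:2111.10278.
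\end{thebibliography}

\end{document}
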